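# Predicting Cutting Plane Maximum Margin Clustering Is EXP-Complete at Small Fixed Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

The *cutting plane maximum margin clustering (CPMMC)* algorithm of Zhao, Wang and Zhang keeps a growing working set of constraints and solves each relaxation locally by the *concave-convex procedure (CCCP)*. Its running time was stated to be $O(sn)$ on $n$ samples of sparsity $s$, for fixed regularization parameter $C$ and tolerance $\epsilon$. We show that the working set can serve as an exponentially large memory. For every fixed rational $C>0$ and every sufficiently small fixed $\epsilon$, deciding whether CPMMC puts two given samples in the same cluster is EXP-complete. This holds for the linear kernel, with $s\le6$ and $C\max_i\|\mathbf x_i\|^2\le n$, whichever generic hyperplane through the centroid starts the first non-trivial subproblem. Without any complexity assumption, the worst-case deterministic time needed to compute the output of CPMMC *by any method* is $2^{\Theta(n)}$, up to polynomial factors. Moreover, for every $p$ and every sufficiently small $\epsilon$ depending on $p$, no deterministic subexponential algorithm always agrees with CPMMC on more than a fraction $1/2+2/p$ of the samples.

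## 1 Introduction

Most clustering objectives are hard to optimize, so the clustering that a user obtains is determined by a heuristic as much as by an objective. *Maximum margin clustering (MMC)* [16] is an example. It asks for the labeling on which a support vector machine (SVM) attains the best objective value, and it was first approached through semi-definite relaxation [16] and alternating optimization [18].

Zhao, Wang and Zhang [21] introduced CPMMC, which combines the one-slack cutting plane method for SVMs [8] with the CCCP [17]. They state that it runs in time $O(sn)$ for any dataset and any fixed $C$ and $\epsilon$ [21, Theorem 4.4]. The approach was later extended to several classes [22] and several kernels [20].

How fast can this clustering be computed, if every possible improvement of the implementation is allowed? A lower bound on the number of iterations would not answer the question, since a better implementation might discard constraints or skip iterations. The hardness of MMC does not answer it either, since CPMMC need not find a global optimum.

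In this paper we answer the question for small fixed tolerances and the conventions of section 2.1.

* For $\epsilon\le10^{-18}$, predicting whether CPMMC puts two samples in the same cluster is EXP-complete (theorem 4.3).
* For $\epsilon\le10^{-18}/p$, a deterministic algorithm needs time $2^{\Omega(n)}$ to agree with CPMMC on more than a fraction $1/2+2/p$ of the samples of every dataset (theorem 4.4). The bound is unconditional. It is also tight: agreement $1/2$ is trivial, and time $2^{O(n)}$ suffices for the exact output.
* For $\epsilon\le10^{-18}$, the output cannot be computed in polynomial space unless PSPACE = EXP, although a global optimum of MMC can (theorem 4.5).

The hard datasets have six or fewer non-zero features per sample, entries of $O(\log n)$ bits, and $C\max_i\|\mathbf x_i\|^2\le n$. Thus the $O(sn)$ bound fails in the worst case. No implementation can replace it by a polynomial in $n$, $s$, $C$, $1/\epsilon$, the radius of the data and the input length.

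The idea is to store the state of a small Boolean network in the labels. Each new constraint makes the CCCP advance the network by one step. Almost all states are nearly orthogonal, so almost all old constraints stay inactive. The exception is one constraint added exponentially many rounds earlier, which becomes active again and returns a bit of the state that created it. The network thereby acquires an exponentially long delay line, which it uses as a Turing machine tape.

Section 2 fixes the algorithm and discusses earlier work. Section 3 gives the construction and follows CPMMC through it. Section 4 derives the complexity bounds, and section 5 concludes.

## 2 Notations and Related Works

**2.1 Cutting Plane Maximum Margin Clustering.** Let $\mathbf x_1,\dots,\mathbf x_n$ be rational vectors. The parameters $C>0$, $\epsilon>0$, $l\ge0$ and $\alpha\ge0$ are fixed rationals. For a working set $\Omega\subseteq\{0,1\}^n$ and labels $\mathbf y$, one CCCP step solves the *quadratic program (QP)*

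$$
(2.1)\qquad
\begin{aligned}
\min_{\mathbf w,b,\xi\ge0}\quad&\tfrac12\|\mathbf w\|^2+C\xi\\
s.t.\quad&\frac1n\sum_{i=1}^n c_i\big(1-y_i(\mathbf w^T\mathbf x_i+b)\big)\le\xi\qquad\forall\mathbf c\in\Omega,\\
&-l\le\sum_{i=1}^n(\mathbf w^T\mathbf x_i+b)\le l .
\end{aligned}
$$

We call the vectors $\mathbf c$ *cuts* and identify them with sets of samples. Table 1 states the algorithm. One pass through steps 2–4 is a *round*.

| Step | CPMMC |
|---|---|
| 1 | Let $\Omega=\{\mathbf 1\}$ and $(\mathbf w,b)=(\mathbf w_0,0)$. |
| 2 | Repeatedly set $y_i=\mathrm{sign}(\mathbf w^T\mathbf x_i+b)$ and solve (2.1). Stop when the optimal value is at least $1-\alpha$ times that of the preceding QP of this round. Keep the last solution. |
| 3 | Form the *margin set* $\mathbf c=\{i:\lvert\mathbf w^T\mathbf x_i+b\rvert<1\}$. |
| 4 | If $\frac1n\sum_{i\in\mathbf c}(1-\lvert\mathbf w^T\mathbf x_i+b\rvert)\le\xi+\epsilon$, output the labels $\mathrm{sign}(\mathbf w^T\mathbf x_i+b)$. Otherwise add $\mathbf c$ to $\Omega$ and return to step 2. |

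Table 1: The algorithm analyzed in this paper.

Three conventions make the description in [21] precise.

1. In [21] the first pass has $\Omega=\emptyset$. It returns $\mathbf w=0$, which erases the random start, and generates the cut $\mathbf 1$. We give the starting hyperplane to the first non-trivial subproblem instead.
2. We put $\mathrm{sign}(0)=0$. In (2.1) the optimal $\mathbf w$ and $\xi$ are unique, and we take the optimal $b$ of least absolute value.
3. Step 2 compares two QP values and keeps the later solution. The outline in [21] lists the earlier iterate, which has the same $\mathbf w$ when $\alpha=0$. Our lower bounds use only that the solution kept comes from the second or a later QP of the round, so they hold for every $\alpha$.

**2.2 Lower Bounds for Clustering and Cutting Planes.** For convex SVM training, the $O(1/\epsilon^2)$ iteration bound of Joachims [8] was improved to $O(1/\epsilon)$ [15], and Zhang, Saha and Vishwanathan [19] showed that this rate is tight. Gärtner, Jaggi and Maria [4] constructed SVMs with exponentially long regularization paths. In these settings the solution for a given parameter is still computable in polynomial time.

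Karnin et al. [9] proved that hard-margin MMC through the origin is NP-hard to approximate within some constant. They also gave a running time lower bound, assuming that SAT has no subexponential algorithm. These results concern the global optimum.

The closest work studies the output of a given algorithm. Predicting Dantzig's simplex method [3] and predicting the $k$-means method [12] are PSPACE-complete, and Manthey et al. [11] proved PLS-completeness of local search for Euclidean clustering. We take the form of our question from these papers. The algorithms they study run in polynomial space, so an unconditional superpolynomial bound for predicting them would separate P from PSPACE. CPMMC keeps all its cuts, and this is what allows a stronger conclusion.

Our construction uses several known ideas. Retrieval by correlation with stored sign patterns is the principle of associative memories [7]. Rubinstein [13] used codes to separate the states of a long path. Sequences whose windows are far apart are the robust positioning sequences of [2]. Theorem 4.4 uses the diagonal argument of the time hierarchy theorem [5].

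**2.3 Codes with Small Encoders.** Spielman [14] constructed binary codes with constant rate and constant relative distance whose encoders are Boolean circuits of linear size, constructible in polynomial time. The amplification of Alon et al. [1] gives the following standard consequence.

**FACT 2.1.** *For every $\delta_1>0$ there is a finite alphabet $\Sigma$ such that, for every $m$, one can construct in polynomial time a circuit of size $O(m)$ computing a map $E:\{0,1\}^m\to\Sigma^{L_0}$, with $L_0=O(m)$, under which distinct messages agree in at most $\delta_1L_0$ positions.*

To see this, pad Spielman's codewords to a square length $L_0$, and let $\mu$ be a constant lower bound on their relative distance. Place the bits on the vertices of a constant power of the Margulis expander, with non-trivial normalized eigenvalues at most $\sqrt{\delta_1\mu}$ in absolute value [6]. The symbol at a vertex lists the bits of its neighbors. By the expander mixing lemma, at most $\delta_1L_0$ vertices have no neighbor in a given set of $\mu L_0$ or more vertices.

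**2.4 Notations.** We write $\mathbf v(i)$ for a coordinate of $\mathbf v$, $\mathbf e_i$ for a unit vector, and $[\cdot]$ for an indicator. A start $\mathbf w_0$ is *admissible* if its first coordinate is non-zero. A start drawn from any density is admissible with probability one. Running times refer to deterministic multitape Turing machines. Throughout,

$$\delta=10^{-6},\qquad \eta=10^{-3},\qquad \gamma=10^{-4},\qquad \theta=\tfrac78\eta .$$

## 3 Simulating Exponential Time via Cutting Planes

We first show that a small network with a delay line can carry out an exponential computation. We then turn the network into a dataset on which CPMMC supplies the delay line.

**3.1 Networks with a Delay Line.** A *network* has a set $V$ of neurons, a *port* $r\notin V$, and an integer matrix $B$ with rows indexed by $V$ and columns by $V\cup\{r\}$. The absolute values in each row sum to $1$ or $3$, and those in each column sum to at most $3$. One neuron is called $\mathrm{out}$, and $2p$ other neurons form $p$ *answer pairs*.

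Given initial values on $V$ and a delay $\Lambda\ge3$, the states $\mathbf z_k\in\{\pm1\}^{V\cup\{r\}}$, $k\ge1$, are defined by

$$
(3.2)\qquad
\mathbf z_{k+1}(i)=\mathrm{sign}\big((B\mathbf z_k)(i)\big)\ \ (i\in V),\qquad
\mathbf z_k(r)=\begin{cases}-1&k\le\Lambda,\\ \mathbf z_{k-\Lambda}(\mathrm{out})&k>\Lambda.\end{cases}
$$

Every entry of $B\mathbf z_k$ is odd, so there are no ties.

We say that the network is *clocked with answer* $\boldsymbol\tau\in\{\pm1\}^p$ if there are a set $U\subseteq V$ of $d$ *clock neurons* and a time $T$ with the following properties.

* **(N1)** Each row of $B$ indexed by $U$ has absolute sum $1$, and $|V\setminus U|+1+p\le\delta d$.
* **(N2)** Let $\rho(j,k)=\frac1d\sum_{i\in U}\mathbf z_j(i)\mathbf z_k(i)$. For $1\le j<k\le T+1$, we have $\rho(j,k)\in[\frac12,\frac12+\delta]$ if $k-j=\Lambda$, and $\rho(j,k)\in[0,\delta]$ otherwise.
* **(N3)** At times $k<T$ the neurons of each answer pair have opposite values. At time $T$ both neurons of pair $\nu$ equal $\tau_\nu$.

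**THEOREM 3.1.** *Let $F:\{0,1\}^*\to\{\pm1\}^p$ be computable in time $2^{O(m)}$ on inputs of length $m$. Given $\omega$ of length $m\ge1$, one can construct in polynomial time a network that is clocked with answer $F(\omega)$ and has $m\le d=O(m)$.*

*Proof.* **The computation.** Take a one-tape machine that halts within $2^{cm}$ steps, for an integer $c\ge1$, and whose final state records $F(\omega)$. Write its computation tableau with odd width $D=2^{cm+2}+1$, placing the input so that the first two and last two columns stay blank. List the cells row by row. Each cell $u\ge D$ is then a fixed function of cells $u-D-1$, $u-D$ and $u-D+1$, where cell $-1$ is blank.

Encode each cell by an odd constant number $f$ of signs, with blank encoded as all $-1$. This gives a stream $\zeta_0,\zeta_1,\dots$, which we extend by $\zeta_t=-1$ for $t<0$. Put $N=f(D-2)$, an odd number. After the first row, $\zeta_{t+1}$ is determined by $t\bmod f$ and $\zeta_{t-N-4f+1},\dots,\zeta_{t-N}$.

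Hence there is a register $R_t$ of $O(m)$ bits, containing $\zeta_t$, such that a circuit of size $O(m)$ computes $R_{t+1}$ from $R_t$ and $\zeta_{t-N}$. The register holds counters for $t$ and $t\bmod f$, the encoded input in a shift register, the last $4f$ bits read and produced, and the answer pairs. Each pair equals $(+1,-1)$ until a cell with a final state has been produced. All pairs are then set to the answer simultaneously. This first happens in $R_{t^*}$ for some $t^*\le 2^{O(m)}$.

**The clock sequence.** Let $K$ be an even constant, fixed below and depending only on $\delta$. For an integer $t$ define

$$\mathrm{id}(t)=t\ \text{ if $t$ is even},\qquad \mathrm{id}(t)=t-N\ \text{ if $t$ is odd}.$$

For $t<t'$, we have $\mathrm{id}(t)=\mathrm{id}(t')$ exactly when $t$ is even and $t'=t+N$. Represent the identifiers for $-K\le t\le t^*+1$ injectively by $O(m)$ bits, and encode them by fact 2.1 with $\delta_1=\delta/4$.

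A circuit with fan-in and fan-out at most two computes both $R_{t+1}$ and $E(\mathrm{id}(t+1))$. Let $G=O(m)$ be its size, counting inputs and outputs. Choose a prime $L=\Theta(G)$ that is at least a sufficiently large constant times $G$. In particular $L\ge\max(L_0,2/\delta)$. *Block* $t$ consists of the symbols

$$\chi_{tL+j}=\left(E(\mathrm{id}(t))_{j\bmod L_0},\ \Big\lfloor \frac{4\,(j^2\bmod L)}{\delta L}\Big\rfloor\right),\qquad 0\le j<L .$$

Their alphabet has constant size. Compare a window of $KL$ consecutive symbols with its shift by $h>0$. There are two cases.

* Suppose $L\nmid h$. Agreement of the second components forces $2hj+h^2$ into a set of at most $\delta L/2+1\le\delta L$ residues. Since $j\mapsto2hj+h^2$ is a bijection modulo $L$, the windows agree in at most a fraction $\delta$ of their positions.
* Suppose $L\mid h$. Blocks with different identifiers agree in at most $\delta_1L_0\lceil L/L_0\rceil\le\delta L/2$ positions. A window meets at most $2K$ blocks, so such blocks contribute a fraction at most $\delta$. Equal identifiers occur only for $h=NL$. They then cover the even blocks of the earlier window, which make up exactly half of it.

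Represent the symbols by distinct rows of a Hadamard matrix of constant order $A$. The normalized inner product of two windows is then exactly their fraction of agreeing symbols.

**The network.** Each neuron will copy one value or take the majority of three, with negations allowed. A constant is a neuron that copies itself. AND and OR are majorities with a private constant.

Extend the circuit above to output the $AL$ signs of block $t+1$. With constants depending only on $\delta$, its size is $O(L)$ and its depth is at most $G+O(\log L)\le L-2$. Use one neuron per gate, with separate neurons for the outputs. Add neurons for the register, and let $\mathrm{out}$ be the one holding $\zeta_t$. Add a *buffer* of $L$ columns, numbered from $0$, of $A$ neurons each. The inputs of the circuit are the register and the port. Set $\Lambda=NL$.

A ring of $L$ copy neurons carrying one token, followed by a balanced copy tree, provides $O(L)$ copies of a signal $\mathrm{load}$ that is $+1$ exactly at times $k\equiv-1\pmod L$. For each circuit output $u$, add the neurons $u\vee\neg\mathrm{load}$ and $u\wedge\mathrm{load}$, initially $(+1,-1)$. They have these values except at times $k\equiv0\pmod L$, when both equal the preceding value of $u$.

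Each register or buffer neuron takes the majority of its two such neurons and a third value. In the register and the last buffer column, the third value is its own. In any other buffer column $j$, it is the corresponding value in column $j+1$. Initially the register holds $R_0$ and the buffer holds block $0$.

We claim that the register holds $R_t$ at times $tL+1,\dots,tL+L$, and that the buffer holds block $t$ at time $tL+1$. Assume this up to $t$. By (3.2) the port holds $\zeta_{t-N}$ throughout that period. The circuit outputs are therefore correct at time $tL+L-1$, and they are loaded two steps later. This proves the claim. Between loads the buffer shifts, so its column $0$ holds $\chi_{k-1}$ at time $k$.

Finally, let $U$ be a shift register of $KL$ columns of $A$ copy neurons, fed by buffer column $0$ and initialized with $\chi_{-1},\dots,\chi_{-KL}$. At time $k$ it holds $\chi_{k-2},\dots,\chi_{k-1-KL}$. With $T=t^*L+1$, properties (N2) and (N3) follow. No value is used more than three times. We have $d=AKL$, while $|V\setminus U|+1+p=O(L)$ with a constant depending only on $\delta$. A large enough $K$ gives (N1). $\square$

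**3.2 The Dataset.** Fix a clocked network. Let $I=V\cup\{r,o_1,\dots,o_p\}$, where the $o_\nu$ are new indices. Regard column $j$ of $B$ as a vector $B_j\in\mathbb R^I$, and define

$$
(3.3)\qquad
\begin{aligned}
\mathbf q_j&=(1-\eta)\mathbf e_j-\tfrac32\eta B_j-\tfrac12[j=\mathrm{out}]\,\mathbf e_r-\sum_{\nu=1}^p[j\in\text{pair }\nu]\,\mathbf e_{o_\nu}\qquad(j\in V),\\
\mathbf q_r&=\tfrac14\mathbf e_r-\tfrac32\eta B_r .
\end{aligned}
$$

Let $M$ be the least square that is at least $10^{10}d$. For $h\in\mathbb R$ and $\mathbf q\in\mathbb R^I$, write

$$P(h,\mathbf q)=\big(h/\sqrt M,\ \sqrt\gamma\,\mathbf q\big).$$

Table 2 lists the points. The last four types are called *light*, and there are at most $5d$ light points.

| Type | Point | Copies |
|---|---|---|
| holder | $P(\frac1{100},0)$ | $100M$ |
| lifter | $P(2,0)$ | $5M$ |
| latch $(\nu,\sigma)$, for $1\le\nu\le p$, $\sigma=\pm1$ | $\frac1{25M}P(-\sigma\gamma,\mathbf e_{o_\nu})$ | $50M$ |
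| bit $i$, for $i\in V$ | $P(0,\mathbf e_i)$ | 1 |
| seed $i$, for $i\in V$ | $P(2,6\mathbf z_1(i)\mathbf e_i)$ | 1 |
| detector $(j,\sigma)$, for $j\in V\cup\{r\}$, $\sigma=\pm1$ | $P(1+\gamma\theta,-\sigma\mathbf q_j)$ | 1 |
| default | $P(\frac1{100},-\frac1{20}\mathbf e_r)$ | 1 |

Table 2: The points of the construction.

The bits carry the state, and the detectors record it in a cut. The holders keep the detectors near the edge of the margin. The lifters and seeds initialize the run, the default supplies the port value while $k\le\Lambda$, and the latches store the answer.

Add zero points until the total number $n'$ makes $n'/C$ the square of a rational. For fixed $C$ and $p$ this takes $O(\sqrt M)$ points. We assume that $d$ is large enough that $n'\le(106+100p)M$. Calling the points $P_1,\dots,P_{n'}$, the dataset is

$$\mathcal X=\big\{\pm\sqrt{n'/C}\;P_i\ :\ 1\le i\le n'\big\},\qquad n=2n' .$$

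Every sample has at most six non-zero entries, each a rational of $O(\log n)$ bits. Since $\|P_i\|\le1$, we have $C\|\mathbf x\|^2\le n$ for all $\mathbf x\in\mathcal X$. For the rest of this section let $\epsilon\le10^{-18}/p$. As $M\le2\cdot10^{10}d$,

$$(3.4)\qquad \epsilon n'<\gamma d/5 .$$

Suppose opposite samples have opposite labels and every cut is symmetric. Then $b$ cancels from the cuts in (2.1), and the balance constraint reads $|b|\le l/n$. So $b=0$, and the next labeling and margin set have the same symmetries. By induction this holds throughout the run, and we may work with the points $P_i$ alone.

Put $\mathbf W=\sqrt{n'/C}\,\mathbf w$. Up to a positive factor, (2.1) becomes

$$
(3.5)\qquad\min_{\mathbf W}\ \tfrac12\|\mathbf W\|^2+\max\Big\{0,\max_{\mathbf c\in\Omega}H_{\mathbf c}(\mathbf W)\Big\},
$$

where

$$H_{\mathbf c}(\mathbf W)=|\mathbf c|-\mathbf W^TS_{\mathbf c},\qquad S_{\mathbf c}=\sum_{i\in\mathbf c}y_iP_i .$$

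The second term of (3.5) equals $n'\xi$. The margin set $\mathbf c$ is added exactly when its *violation* $\sum_{i\in\mathbf c}(1-|\mathbf W^TP_i|)-n'\xi$ exceeds $\epsilon n'$.

Write $\mathbf W=(\sqrt M\,a,\sqrt\gamma\,\mathbf v)$. The *level* of a point is

$$\mathbf W^TP(h,\mathbf q)=ha+\gamma\,\mathbf q^T\mathbf v .$$

In particular, latch $(\nu,\sigma)$ has level $\frac{\gamma}{25M}(\mathbf v(o_\nu)-\sigma a)$.

A point $P(h,\mathbf q)$ that enters $\mathbf W$ with coefficient $t$ adds $th/M$ to $a$ and $t\mathbf q$ to $\mathbf v$. By (3.3), $\sum_j|\mathbf q_j(i)|\le2$ for every $i\in I$. Hence, whenever $\mathbf W$ is a combination of the points with coefficients in $[-1,1]$,

$$(3.6)\qquad \|\mathbf v\|_\infty\le11,\qquad|\mathbf v(o_\nu)|\le8,\qquad \gamma|\mathbf q^T\mathbf v|\le0.007\ \text{ for every point }P(h,\mathbf q).$$

With coefficients $1$, the holders contribute $1$ to $a$ and the lifters contribute $10$. All other points together contribute at most $7d/M<10^{-9}$ in absolute value.

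**LEMMA 3.2.** *Suppose every cut in $\Omega$ contains all holders and latches. Then $\mathbf W$ solves (3.5) if and only if it is a convex combination of those $S_{\mathbf c}$, $\mathbf c\in\Omega$, for which $H_{\mathbf c}(\mathbf W)$ is maximal. This maximum equals $n'\xi$.*

*Proof.* The condition characterizes the unique minimizer when the $0$ is deleted from (3.5). By the bounds above, this minimizer and every $S_{\mathbf c}$ have squared norm at most $122M$. Thus $H_{\mathbf c}(\mathbf W)\ge200M-122M>0$ there, and restoring the $0$ changes nothing. $\square$

**3.3 Initializing and Confining the Run.** Negating $\mathbf w_0$ negates the whole run, so assume that its first coordinate is positive.

A labeling is *regular* if it gives $+1$ to all holders, lifters, seeds and detectors and to the default. Let $Y_k$ be the regular labeling that gives $\mathbf z_k(i)$ to bit $i$, $-\sigma$ to latch $(\nu,\sigma)$, and $0$ to the zero points.

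Let $\mathbf c_0$ consist of the holders, latches, bits, zero points and the default. A cut is *regular* if it is the union of $\mathbf c_0$ with a set of detectors.

**THEOREM 3.3.** *The first round ends with the labeling $Y_1$ and adds the cut $\mathbf c_0$.*

*Proof.* By lemma 3.2, each QP of this round has the solution $S_{\mathbf 1}$. Holders and lifters start with label $+1$, so $|a-11|\le10^{-9}$. By (3.6), the resulting labeling is regular and gives $-\sigma$ to latch $(\nu,\sigma)$. The same argument applies to each later QP of the round.

From the second QP on, the detectors cancel in pairs in $\mathbf v$. Thus $|\mathbf v(i)-6\mathbf z_1(i)|\le1$ for $i\in V$, and the resulting labeling is $Y_1$.

Lifters, seeds and detectors have level above $10$, and all other levels have absolute value below $0.12$. So the margin set is $\mathbf c_0$. In its violation, the terms of the holders, latches and zero points cancel against $H_{\mathbf 1}$. Each lifter contributes at least $20$, and each light point at least $-24$. The violation is therefore at least $100M-120d>\epsilon n'$. $\square$

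We will not follow the run in detail after time $T$. The next theorem shows that nothing it does then can change the answer.

**THEOREM 3.4.** *Suppose the labeling is regular, and $\Omega$ consists of $\mathbf 1$, $\mathbf c_0$ and any other regular cuts. Then:*

1. *Deleting $\mathbf 1$ from $\Omega$ changes neither the solution of (3.5) nor $\xi$, and $|a-1|\le10^{-9}$.*
2. *The resulting labeling and margin set are regular.*
3. *If latches $(\nu,+1)$ and $(\nu,-1)$ have a common label $\tau\in\{\pm1\}$, they keep it.*

*Proof.* By lemma 3.2, $a\ge1-10^{-9}$. Hence the lifters have level above $1.9$, and by (3.6) the seeds and detectors have positive level. It follows that

$$H_{\mathbf 1}(\mathbf W)-H_{\mathbf c_0}(\mathbf W)\le-4.5M+5d<0 .$$

So $S_{\mathbf 1}$ has weight zero in lemma 3.2, and the lifters do not contribute to $a$. This proves the first statement. The second follows from it and (3.6).

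For the third, the latches contribute $4\tau$ to $\mathbf v(o_\nu)$. The only other contributions come from four detectors. Two have entry $+1$, two have entry $-1$, and all have coefficients in $[0,1]$. Therefore $\tau\mathbf v(o_\nu)\ge2>a$, and $\mathbf v(o_\nu)-\sigma a$ has sign $\tau$ for both $\sigma$. $\square$

By induction, theorem 3.4 applies to every QP after the first round.

**3.4 Simulation via the CCCP.** For $1\le k\le T$ define

$$\mathbf c_k=\mathbf c_0\cup\{\text{detector }(j,\mathbf z_k(j)):j\in V\cup\{r\}\},\qquad \mathbf g_k=\sum_{j\in V\cup\{r\}}\mathbf z_k(j)\,\mathbf q_j .$$

For $0\le k\le T$ let $\Omega_k=\{\mathbf 1,\mathbf c_0,\dots,\mathbf c_k\}$. By (3.3),

$$
(3.7)\qquad
\begin{aligned}
\mathbf g_k(i)&=(1-\eta)\mathbf z_k(i)-\tfrac32\eta(B\mathbf z_k)(i)\qquad(i\in V),\\
\mathbf g_k(r)&=\tfrac14\mathbf z_k(r)-\tfrac12\mathbf z_k(\mathrm{out}),\qquad
\mathbf g_k(o_\nu)=-\sum_{j\in\text{pair }\nu}\mathbf z_k(j).
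\end{aligned}
$$

Let $\mathbf u_k\in\mathbb R^I$ equal $\mathbf z_k$ on $V$, $-\frac1{20}$ at $r$, and $0$ at each $o_\nu$. Under the labeling $Y_k$, the $\mathbf v$-part of $S_{\mathbf c_0}$ is $\mathbf u_k$. For $j\ge1$, the $\mathbf v$-part of $S_{\mathbf c_j}$ is $\mathbf u_k-\mathbf g_j$. Every convex combination of these vectors has $|a-1|\le10^{-9}$.

Put $\theta_a=((1+\gamma\theta)a-1)/\gamma$ and $J=|V|+1$. Detector $(j,\sigma)$ has level $1-\gamma(\sigma\mathbf q_j^T\mathbf v-\theta_a)$. Consequently, for $j\ge1$ and $|a-1|\le10^{-9}$,

$$
(3.8)\qquad H_{\mathbf c_j}-H_{\mathbf c_0}=\gamma\,(\mathbf g_j^T\mathbf v-J\theta_a),\qquad\text{and}\qquad \theta_a,\ J\theta_a/d\in[0.86\eta,\,0.89\eta].
$$

We next estimate the inner products. Let $\rho_0(0)=1$, $\rho_0(\pm\Lambda)=\frac12$, and $\rho_0(h)=0$ otherwise. By (N1), on $U$ we have $\mathbf g_j=(1-\eta)\mathbf z_j-\frac32\eta\,\mathbf z_{j+1}$. At most $\delta d$ coordinates lie outside $U$, and $\|\mathbf g_j\|_\infty\le2$. So for $1\le j,k\le T$ and $h=k-j$, property (N2) gives

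$$
(3.9)\qquad
\begin{aligned}
\mathbf g_j^T\mathbf u_k/d&=(1-\eta)\rho_0(h)-\tfrac32\eta\,\rho_0(h-1)\pm4\delta,\\
\mathbf g_j^T\mathbf g_k/d&=\big((1-\eta)^2+\tfrac94\eta^2\big)\rho_0(h)-\tfrac32\eta(1-\eta)\big(\rho_0(h-1)+\rho_0(h+1)\big)\pm6\delta ,
\end{aligned}
$$

where $\pm$ bounds the error. Since $\Lambda\ge3$, we always have $\rho_0(h-1)+\rho_0(h+1)\le1$.

The following theorem shows how CPMMC reads its memory.

**THEOREM 3.5.** *Let $1\le k\le T$. The QP with working set $\Omega_{k-1}$ and labeling $Y_k$ reproduces the labeling $Y_k$. Its margin set is $\mathbf c_k$, with violation greater than $\epsilon n'$.*

*Proof.* By theorem 3.4 we may ignore the cut $\mathbf 1$. We first identify the solution.

If $k\le\Lambda$, then (3.9) gives $\mathbf g_j^T\mathbf u_k\le4\delta d$ for all $1\le j<k$. By (3.8) and lemma 3.2, the solution is $S_{\mathbf c_0}$, and $\mathbf v=\mathbf u_k$.

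If $k>\Lambda$, put $k'=k-\Lambda$ and consider $(1-\lambda)S_{\mathbf c_0}+\lambda S_{\mathbf c_{k'}}$. Its $\mathbf v$-part is

$$(3.10)\qquad \mathbf v=\mathbf u_k-\lambda\mathbf g_{k'} .$$

By (3.9), $\mathbf g_{k'}^T\mathbf u_k/d\in[0.499,0.5]$ and $\|\mathbf g_{k'}\|^2/d\in[0.997,1]$. Thus, by (3.8), $H_{\mathbf c_{k'}}-H_{\mathbf c_0}$ is positive at $\lambda=0.49$ and negative at $\lambda=0.51$. Choose $\lambda$ between them so that it vanishes. For $1\le j<k$ with $j\ne k'$, we have $\rho_0(k-j)=0$, and so

$$\mathbf g_j^T\mathbf v/d\le4\delta+0.51\big(\tfrac32\eta+6\delta\big)<0.78\eta .$$

Hence $H_{\mathbf c_j}<H_{\mathbf c_0}$. By lemma 3.2 we have found the solution. In both cases $n'\xi=H_{\mathbf c_0}$.

We now read off the labels. For $i\in V$ we have $|\mathbf g_{k'}(i)|\le1+3.5\eta$, so in both cases

$$0.48\le\mathbf z_k(i)\mathbf v(i)\le1.52 .$$

Also $\mathbf v(o_\nu)=0$, by (N3) and $k'<T$. The resulting labeling is therefore $Y_k$.

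It remains to find the margin set. If $k\le\Lambda$, then $\mathbf v(r)=-\frac1{20}$ and $\mathbf z_k(r)=-1$. Otherwise (3.2), (3.7) and (3.10) give

$$\mathbf v(r)=-\tfrac1{20}+\lambda\big(\tfrac12\mathbf z_k(r)-\tfrac14\mathbf z_{k'}(r)\big).$$

In both cases $0.05\le\mathbf z_k(r)\mathbf v(r)\le0.44$. The column bound on $B$ gives $|\frac32\eta B_j^T\mathbf v|\le0.007$. By (3.3),

$$
\begin{aligned}
\mathbf z_k(r)\,\mathbf q_r^T\mathbf v&\ge0.0125-0.007>\eta,\\
\mathbf z_k(j)\,\mathbf q_j^T\mathbf v&\ge0.999\cdot0.48-0.007-0.22>0.25\qquad(j\in V).
\end{aligned}
$$

Since $0<\theta_a<\eta$, detector $(j,\sigma)$ lies in the margin exactly when $\sigma=\mathbf z_k(j)$. The margin set is regular, so it equals $\mathbf c_k$. Its violation is $H_{\mathbf c_k}-H_{\mathbf c_0}\ge\gamma d(0.25-\eta)$, which exceeds $\epsilon n'$ by (3.4). $\square$

Adding this cut advances the network.

**THEOREM 3.6.** *Let $1\le k\le T$, and consider the QP with working set $\Omega_k$ and labeling $Y_k$. If $k<T$, the resulting labeling is $Y_{k+1}$. If $k=T$, it gives the answer $\tau_\nu$ to both latches $(\nu,\pm1)$, for every $\nu$.*

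*Proof.* We claim that the solution is $S_{\mathbf c_k}$, whose $\mathbf v$-part is $\mathbf v=\mathbf u_k-\mathbf g_k$. By (3.7), $\|\mathbf v\|_\infty\le2$ and

$$(3.11)\qquad\mathbf v(i)=\eta\big(\mathbf z_k(i)+\tfrac32(B\mathbf z_k)(i)\big)\qquad(i\in V).$$

On $U$ this equals $\eta(\mathbf z_k+\frac32\mathbf z_{k+1})$. Hence

$$
\frac{\mathbf g_j^T\mathbf v}{d}=\eta(1-\eta)\Big(\rho(j,k)+\tfrac32\rho(j,k+1)\Big)-\tfrac32\eta^2\Big(\rho(j+1,k)+\tfrac32\rho(j+1,k+1)\Big)\pm4\delta .
$$

All these correlations lie in $[0,1]$. For $j=k$, the expression is at least $\eta(1-4.75\eta)-4\delta>0.99\eta$. For $1\le j<k$, at most one of $k-j$ and $k+1-j$ equals $\Lambda$, so it is at most $\eta(0.75+2.5\delta)+4\delta<0.76\eta$. By (3.8), $H_{\mathbf c_k}$ is the largest of $H_{\mathbf c_0},\dots,H_{\mathbf c_k}$. Lemma 3.2 and theorem 3.4 prove the claim.

Since $(B\mathbf z_k)(i)$ is an odd integer, (3.11) has the sign $\mathbf z_{k+1}(i)$. Finally, $\mathbf v(o_\nu)=0$ for $k<T$, and $\mathbf v(o_\nu)=2\tau_\nu$ for $k=T$. This gives the stated latch labels. $\square$

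## 4 Theoretical Analysis

We now combine these steps and determine the complexity of computing the output of CPMMC.

**THEOREM 4.1.** *Let $F:\{0,1\}^*\to\{\pm1\}^p$ be computable in time $2^{O(m)}$. Fix $C$, $l$, $\alpha$ and $\epsilon\le10^{-18}/p$. For every sufficiently long input $\omega$, one can construct in polynomial time a dataset $\mathcal X(\omega)$ of the form given in section 3.2 with the following properties.*

1. *It has $n=\Theta(|\omega|)$ samples, with constants depending only on $F$.*
2. *From every admissible start, CPMMC terminates. Up to one global sign, it gives $+1$ to the holders, $F(\omega)_\nu$ to the latches $(\nu,\pm1)$, and the opposite labels to their mirror images.*

*Proof.* Apply the construction to the network of theorem 3.1. Since $n=\Theta(pd)$, the first statement holds.

Round 1 ends with labeling $Y_1$ and working set $\Omega_0$, by theorem 3.3. In round 2 every QP is that of theorem 3.5 with $k=1$, so the round ends with $Y_1$ and $\Omega_1$.

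Suppose a round starts with $Y_k$ and $\Omega_k$, where $k<T$. Its first QP produces $Y_{k+1}$, by theorem 3.6. Its second and all later QPs are that of theorem 3.5 with index $k+1$. The round therefore ends with $Y_{k+1}$ and $\Omega_{k+1}$.

Eventually a round starts with $Y_T$ and $\Omega_T$. Its first QP sets the latches to $F(\omega)$, and by theorem 3.4 they keep these labels.

Finally, $y_it\le|t|$ for every real $t$. So a cut already in $\Omega$ passes the test in step 4, and every added cut is new. CPMMC thus stops within $2^n$ rounds. $\square$

The last observation also gives the upper bound.

**THEOREM 4.2.** *For any fixed parameters, and any rational dataset and start, the output of CPMMC can be computed in time $2^{O(n)}$ times a polynomial in the input length.*

*Proof.* There are at most $2^n$ rounds. Within a round, each solution is feasible for the next QP, so the values do not increase. The round stops at the latest when two consecutive values are equal. As there are $3^n$ labelings, a round has at most $3^n+1$ QPs.

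Each QP has $O(2^n)$ constraints, with coefficients determined by the input, $\Omega$ and the labels. A convex QP can be solved exactly in time polynomial in its length [10]. Once $\mathbf w$ and $\xi$ are known, the optimal values of $b$ form an interval that can be read from the constraints. $\square$

**THEOREM 4.3.** *Fix $C$, $l$, $\alpha$ and $\epsilon\le10^{-18}$. Given a dataset and a start, it is EXP-complete under polynomial-time many-one reductions to decide whether CPMMC gives $\mathbf x_1$ and $\mathbf x_2$ the same label. Hardness holds for datasets with at most six non-zero features per sample, entries of $O(\log n)$ bits and $C\max_i\|\mathbf x_i\|^2\le n$, on which all admissible starts give the same answer.*

*Proof.* Membership follows from theorem 4.2. By padding, every language in EXP reduces in polynomial time to one decidable in time $2^{O(m)}$, and the padded inputs may be taken sufficiently long. Apply theorem 4.1 with $p=1$, letting $F$ be $+1$ on that language and $-1$ elsewhere. Take a holder as $\mathbf x_1$, a latch as $\mathbf x_2$, and the first unit vector as the start. $\square$

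Clusterings are usually compared by the fraction of samples on which they agree. For an output $\mathbf y$ and a prediction $\hat{\mathbf y}\in\{\pm1\}^n$, define the *agreement* as

$$\max_{\sigma=\pm1}\ \frac1n\,\big|\{i:\sigma\hat y_iy_i\ge0\}\big| .$$

Every prediction has agreement at least $1/2$.

**THEOREM 4.4.** *For every integer $p\ge1$ there is $\beta>0$ with the following property. Fix $C$, $l$, $\alpha$ and $\epsilon\le10^{-18}/p$. Let $\mathcal A$ be a deterministic algorithm that labels datasets in time $2^{\beta n}$ times a polynomial in the input length. Then there are infinitely many datasets, obeying the sparsity, bit-length and norm bounds of theorem 4.3, on which $\mathcal A$ has agreement at most $\frac12+\frac2p$ with the output of CPMMC from every admissible start.*

*Proof.* Define $F$ as follows. If $\omega$ has length $m$ and is the code of a Turing machine followed by $10\cdots0$, run that machine on $\omega$ for $2^m$ steps. If it halts with an output in $\{\pm1\}^p$, return that output. In all other cases return the all-one vector.

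This function is computable in time $2^{O(m)}$. Theorem 4.1 gives datasets $\mathcal X(\omega)$ with $n\le\kappa m$, where $\kappa$ depends only on $p$. Set $\beta=1/(2\kappa)$.

Given $\mathcal A$, let $\mathcal B$ be the following machine. On input $\omega$, it builds $\mathcal X(\omega)$ and runs $\mathcal A$ to obtain labels $\hat y$. For each $\nu$ it computes

$$D_\nu=\sum_{\mathbf x}\big(\hat y(\mathbf x)-\hat y(-\mathbf x)\big).$$

The sum runs over the $100M$ latch samples with index $\nu$, each paired with its mirror image. Thus $|D_\nu|\le200M$. The machine chooses signs $\tau_1,\dots,\tau_p$ in order, so that $\tau_\nu D_\nu$ has non-positive product with the preceding partial sum. This ensures

$$(4.12)\qquad\Big|\sum_{\nu=1}^p\tau_\nu D_\nu\Big|\le200M .$$

It then outputs $\boldsymbol\tau$.

The running time of $\mathcal B$ is $2^{m/2}\mathrm{poly}(m)$, which is at most $2^m$ for large $m$. Hence $F(\omega)=\boldsymbol\tau$ whenever $\omega$ is a sufficiently padded code of $\mathcal B$ itself. By theorem 4.1, CPMMC then labels the latches according to $\boldsymbol\tau$, up to a global sign.

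There are $200pM$ latch samples, counting mirror images. By (4.12), at most $100pM+100M$ of them agree with $\hat y$ under either naming of the clusters. There are at most $212M$ other samples. Even if all of those agree, the agreement is at most

$$\frac12+\frac{100M+106M}{n}\le\frac12+\frac2p .\qquad\square$$

Taking $p=5$, theorems 4.2 and 4.4 show that for every sufficiently small fixed $\epsilon$, the deterministic complexity of computing the output of CPMMC is $2^{\Theta(n)}$, up to polynomial factors. A polynomially equivalent machine model changes only the constant in the exponent.

We finish by comparing the algorithm with the problem that it is meant to solve.

**THEOREM 4.5.** *A global optimum of MMC with the balance constraint in (2.1) can be computed in polynomial space. For fixed $C$, $l$, $\alpha$ and $\epsilon\le10^{-18}$, the output of CPMMC can be computed in polynomial space if and only if PSPACE = EXP.*

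*Proof.* For the first statement, enumerate the labelings in $\{\pm1\}^n$. For each, solve the SVM problem with $n$ slack variables and the balance constraint, which is a convex QP of polynomial size, and keep the best solution.

For the second, a polynomial-space computation of the output would decide the EXP-complete problem of theorem 4.3. Conversely, by theorem 4.2, testing whether a given sample receives a given label is in EXP. If PSPACE = EXP, the labels can be computed one at a time in polynomial space. $\square$

In particular, unless PSPACE = EXP, any scheme that prunes or aggregates the working set so as to run in polynomial space must, at these tolerances, change the clustering of some dataset.

## 5 Conclusions

Solving a non-convex relaxation locally while retaining all earlier cuts gives CPMMC the power of exponential-time computation. At small fixed tolerance, its output is EXP-complete to predict, and no deterministic subexponential algorithm can always match it appreciably better than chance. Running the algorithm is therefore optimal in the worst case, up to the constant in the exponent.

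These are worst-case results, and they are compatible with the fast convergence observed in [21]. We have not optimized the constants, and our tolerances are far below the value $\epsilon=0.1$ recommended there. The construction also lets $C\max_i\|\mathbf x_i\|^2$ grow linearly with $n$. After rescaling, this is the setting of samples in the unit ball with a constant penalty per slack variable. We leave open whether EXP-completeness persists at $\epsilon=0.1$.
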